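\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}_{1}(X)}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{\Large\bfseries About the optimal error in exchanging expectation and supremum for conditional Wasserstein GANs with Lipschitz discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
The averaged Wasserstein distance behind a conditional Wasserstein GAN equals a supremum over discriminators that are Lipschitz-1 in the data and unrestricted in the condition. This note determines the worst-case error in this identity when the discriminator must also be Lipschitz-$L$ in the condition. Our upper bound needs neither compactness nor continuity. It is attained, up to an absolute constant, for every $L$, every modulus of continuity and all dimensions of data and condition, including infinite-dimensional conditions. We also show that almost optimal Kantorovich potentials can be chosen as a Lipschitz function of the measures, with an optimal trade-off between accuracy and Lipschitz constant.
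\end{abstract}

Let $\pi(x,y)$ be the law of a data point $x\in X=\RR^m$ and a condition $y\in Y=\RR^n$. Both spaces carry the Euclidean norm, no density is required, and $n=\infty$ is allowed and stands for $Y=\ell^2$. A conditional Wasserstein GAN \cite{mirza,arjovsky,adler} trains a measurable generator $G$ so that the law $\Gcal(y)$ of $G(z,y)$, $z\sim\eta$, is close to $\pi(x|y)$ in the Wasserstein-1 distance $\Wcal$. For a signed measure $\sigma$ of total mass zero we write $\pair f\sigma=\int f\,d\sigma$ and $\|\sigma\|=\sup_{f\in\Lip}\pair f\sigma$, where $\Lip$ is the set of Lipschitz-1 functions. By the Kantorovich-Rubinstein duality, the error of the generator at $y$ is
\[
F(y)=\Wcal(\Gcal(y),\pi(x|y))=\|\sigma_y\|\,,\qquad \sigma_y=\pi(x|y)-\Gcal(y)\,.
\]
A discriminator $D$ achieves the value
\[
J(D)=\EE_{(x,y)\sim\pi(x,y)}\big[D(x,y)-\EE_{z\sim\eta}[D(G(z,y),y)]\big]=\EE_{y\sim\pi(y)}\pair{D(\cdot,y)}{\sigma_y}\,.
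\]
The training scheme of \cite{adler} rests on the identity
\begin{align}
\label{eq:exchange}
\EE_{y\sim\pi(y)}[F(y)]=\sup_{D\in\Dcal}J(D)\,,
\end{align}
where $\Dcal$ consists of the measurable $D$ that are Lipschitz-1 in $x$.

Martin \cite{martin} proved \eqref{eq:exchange} for compactly supported $\pi(y)$ under continuity assumptions on $\pi(x|y)$ and $G$, using discriminators that are piecewise constant in $y$. These assumptions are known to be unnecessary. Under a first moment condition, \eqref{eq:exchange} is a case of the parametrized Kantorovich-Rubinstein theorem, see \cite[Theorem 3.4.1]{castaing} and \cite[Theorem 2.1]{dedecker}. There are also versions with semicontinuous discriminators \cite{chemseddine}, with continuous potentials \cite{kitagawa} and with an attained supremum \cite{tamano}. None of these statements says how fast a good discriminator has to vary in $y$, although a network with bounded weights can only vary at a bounded rate. We therefore study
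\begin{align*}
\Dcal_L&=\big\{D:\ |D(x,y)-D(x',y')|\le|x-x'|+L|y-y'|\big\}\,,\\
\Delta_L&=\EE_{y\sim\pi(y)}[F(y)]-\sup_{D\in\Dcal_L}J(D)\ \ge 0\,.
\end{align*}
Any bound that forces $\Delta_L\to0$ as $L\to\infty$ contains \eqref{eq:exchange}.

On the primal side, $\Dcal_L$ corresponds to a transport cost with a heavy weight on $y$. The limit of large weights is studied qualitatively in \cite{carlier,chemseddine}. The closest quantitative work we know of is by Blanchet, Larsson, Park and Wiesel \cite{blanchet}. By convolving with noise, they bound the adapted Wasserstein distance by a multiple of the ordinary one, a modulus of continuity $\omega$ and a tail term, with constants that depend on the dimension. They allow several time steps and different marginals, which we do not. In our setting, with $x$ in a ball of radius $R$, Gaussian convolution gives an error of order $\omega(R\sqrt n/L)$, which carries no information for large $n$.

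We will show that the true worst-case order of $\Delta_L$ is
\begin{align}
\label{eq:Psi}
\Psi=\sup_{k\in\NN,\ k\le n}\ \min\Big\{R\rho(k),\ \omega\Big(\frac{R\sqrt k\,\rho(k)}{L}\Big)\Big\}\,,\qquad
\rho(k)=\begin{cases}k^{-1/2},&m=1,\\ \sqrt{(1+\log k)/k},&m=2,\\ k^{-1/m},&m\ge3.\end{cases}
\end{align}
Here $\rho$ is the classical convergence rate of empirical measures in $\RR^m$ \cite{dudley,akt}. For fixed finite dimensions and $L\to\infty$, \eqref{eq:Psi} has the same order in $L$ as the convolution bound. What is new is the exact dependence on both dimensions, a rate that survives for $n=\infty$, and the matching lower bound.

Throughout, $c,C>0$ are absolute constants that may change from line to line. In particular they do not depend on $m$ or $n$. The closed unit ball of $X$ is denoted by $B$.

\begin{assumption}
\label{ass:moment}
The moments $\EE_{(x,y)\sim\pi(x,y)}|x|$ and $\EE_{y\sim\pi(y),z\sim\eta}|G(z,y)|$ are finite.
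\end{assumption}
\begin{assumption}
\label{ass:modulus}
The function $\omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, and $\EE\|\sigma_y-\sigma_{y'}\|\le\omega(t)$ for every random pair $(y,y')$ with both marginals equal to $\pi(y)$ and $\EE|y-y'|\le t$.
\end{assumption}

Assumption \ref{ass:moment} makes $J$ well-defined. After a change on a null set, it also makes $y\mapsto\sigma_y$ an integrable Borel map into a separable normed space.

Assumption \ref{ass:modulus} only fixes notation, since it always holds for some $\omega$ with $\omega(0+)=0$. Indeed, let $\omega(t)$ be the supremum of $\EE\|\sigma_y-\sigma_{y'}\|$ over the pairs in question. This is the modulus of Eder \cite{eder}, also used in \cite{blanchet}. It is concave because couplings can be mixed. Approximating $\sigma$ by simple maps, and indicators by Lipschitz functions, we find a Lipschitz-$K_\eps$ map $\tilde\sigma$ with $\EE\|\sigma_y-\tilde\sigma_y\|\le\eps$, so that $\omega(t)\le2\eps+K_\eps t$.

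By Jensen's inequality, a concave nondecreasing $\omega$ satisfies Assumption \ref{ass:modulus} whenever
\begin{align}
\label{eq:pointwise}
\|\sigma_y-\sigma_{y'}\|\le\omega(|y-y'|)\qquad\text{for all }y,y'\in K_Y
\end{align}
on a set $K_Y$ of full measure. The assumptions of \cite{martin} imply a bound of this stronger type. We will use freely that $\omega(st)\le\max\{1,s\}\,\omega(t)$, that $\rho(k)$ decreases from $\rho(1)=1$ to $0$, and that $\sqrt k\rho(k)$ is nondecreasing.

Our main tool replaces the convolution by an average that is adapted to the function being smoothed, and therefore costs no dimensional factor. It solves a weak transport problem in the sense of \cite{gozlan}. The argument is inspired by Ball's use of Markov chains for Lipschitz extension \cite{ball} and by the convex-analytic proof of Kirszbraun's theorem \cite{reich}.

\begin{lemma}
\label{lem:average}
Let $\pi(y)$ have finite support $S\subset Y$. Let $\alpha>0$ and let $u_s$, $s\in S$, be vectors in a Euclidean space with $|u_s|\le\alpha$. Let $(y,\zeta)$ be a random pair in $S\times Y$ with $y\sim\pi(y)$ and $\EE|\zeta|^2<\infty$. Then there are probability vectors $p_w$ on $S$, continuous in $w\in Y$, such that $w\mapsto\sum_sp_w(s)u_s$ is Lipschitz-1 and
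\[
\EE[p_\zeta]=\pi(y)\,,\qquad \EE\sum_sp_\zeta(s)|s-\zeta|^2\le2\alpha^2+2\,\EE|y-\zeta|^2\,.
\]
\end{lemma}
\begin{proof}
For a probability vector $p$ put $Up=\sum_sp(s)u_s$, $Vp=\sum_sp(s)s$ and
\[
Q_w(p)=\sum_sp(s)\big(|s-w|^2-|u_s|^2\big)+|Up|^2+|Vp-w|^2+\alpha^2|p|^2\,.
\]
Fix $\beta\in\RR^S$ for the moment and let $p_w$ be the unique minimizer of $Q_w(p)+\beta\cdot p$ on the simplex. The quadratic part of this function is $q(p)=|Up|^2+|Vp|^2+\alpha^2|p|^2$, so its value at any $p$ exceeds the minimum by at least $q(p-p_w)$. Apply this to $(w,p_{w'})$ and to $(w',p_w)$ and add the results. Since $Q_w(p)=Q_0(p)-4Vp\cdot w+2|w|^2$, we obtain for $d=p_{w'}-p_w$ that $2q(d)\le4Vd\cdot(w'-w)$. Hence
\[
|Ud|^2+\alpha^2|d|^2\le2Vd\cdot(w'-w)-|Vd|^2\le|w'-w|^2\,,
\]
which gives the continuity and the Lipschitz bound.

To choose $\beta$, write $\pi$ for the vector of weights of $\pi(y)$ and consider
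\[
H(\beta)=\EE\big[\min_p\,(Q_\zeta(p)+\beta\cdot p)\big]-\beta\cdot\pi\,.
\]
The minimum is concave and Lipschitz-1 in $\beta$. As the minimizer is unique, it is differentiable with gradient $p_\zeta$. Thus $\nabla H=\EE[p_\zeta]-\pi$. The function $H$ is unchanged if a constant is added to all entries of $\beta$, and testing with point masses gives $H(\beta)\le\mathrm{const}-(\min\pi)(\max\beta-\min\beta)$. So $H$ has a maximizer, and for this $\beta$ we have $\EE[p_\zeta]=\pi$.

Finally, take expectations in $Q_\zeta(p_\zeta)+\beta\cdot p_\zeta\le Q_\zeta(\delta_y)+\beta(y)$. The terms with $\beta$ cancel. It remains to note that $Q_\zeta(\delta_y)=2|y-\zeta|^2+\alpha^2$ and $Q_\zeta(p)\ge\sum_sp(s)|s-\zeta|^2-\alpha^2$.
\end{proof}

Lemma \ref{lem:average} controls a Euclidean norm, whereas $\Dcal_L$ asks for a supremum over $x$. The next lemma connects the two, and it is here that $\rho$ enters. The proof uses two standard devices: chaining \cite{dudley} and the P\'olya urn flow on a square grid \cite[Chapter 9]{levin}.

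\begin{lemma}
\label{lem:net}
For each $k\in\NN$ there are a finite set $N\subset X$ and a linear map $T$ from the functions on $X$ to a Euclidean space such that every point of $B$ is within $C\rho(k)$ of $N$ and
\[
\max_{b\in N}|f(b)-f(0)|\le|Tf|\ \text{ for all }f\,,\qquad |Tf|\le C\sqrt k\,\rho(k)\ \text{ for }f\in\Lip\,.
\]
\end{lemma}
\begin{proof}
For $m=1$ take $N=k^{-1}\ZZ\cap[-1,1]$ and let $Tf$ be $\sqrt k$ times the vector of the $2k$ increments of $f$ between neighbours.

For $m\ge3$ let $j_*\ge1$ be the largest integer with $3\cdot2^{j_*}\le k^{1/m}$. If there is none, $N=\{0\}$ and $T=0$ will do. Put $N_0=\{0\}$ and, for $1\le j\le j_*$, let $N_j$ be a maximal $2^{-j}$-separated subset of $B$. Comparing volumes gives $\#N_j\le(3\cdot2^j)^m$. Assign to each $b\in N_j$ a parent $b^-\in N_{j-1}$ with $|b-b^-|\le2^{1-j}$, and set
\[
A_j=2^{1-j}(3\cdot2^j)^{m/2}=6\,(3\cdot2^j)^{m/2-1}\,,\qquad A=\sum_{j=1}^{j_*}A_j\le21\,k^{1/2-1/m}\,.
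\]
Let $Tf$ have the entries $\sqrt{A/A_j}\,(f(b)-f(b^-))$ for $1\le j\le j_*$ and $b\in N_j$. Then $|Tf|\le A$ for $f\in\Lip$. Every point of $B$ is within $6k^{-1/m}$ of $N=N_{j_*}$, and the Cauchy-Schwarz inequality along the ancestors of $b\in N$ gives $|f(b)-f(0)|\le|Tf|$.

For $m=2$ and $q\in\NN$ let $\Gamma_q=q^{-1}\ZZ^2\cap[-1,1]^2$, and let $\Ecal_q(f)$ be the sum of the squared increments of $f$ over the edges of this grid. We claim that
\begin{align}
\label{eq:grid}
\Ecal_q(f)\le12\ \text{ for }f\in\Lip\,,\qquad \max_{b,b'\in\Gamma_q}|f(b)-f(b')|^2\le C(1+\log q)\,\Ecal_q(f)\ \text{ for all }f\,.
\end{align}
The lemma then follows with $q=\lceil\sqrt k\,\rceil$, $N=\Gamma_q$ and $Tf$ a multiple of the vector of increments.

The first bound in \eqref{eq:grid} follows by counting edges. For the second, take a subsquare with $j$ edges per side and integer coordinates $(u,v)$ based at one of its corners. For $i\le j$ let $M_i$ be the mean of $f$ over $\{u+v=i\}$. For $u+v=i<j$ give the edges from $(u,v)$ to $(u+1,v)$ and to $(u,v+1)$ the weights $\frac{u+1}{(i+1)(i+2)}$ and $\frac{v+1}{(i+1)(i+2)}$. Then $M_{i+1}-M_i$ is the weighted sum of the increments over these edges, and the squared weights add up to at most $1/(i+1)$. Hence $|M_j-M_0|^2\le(1+\log j)\Ecal_q(f)$. The opposite corner leads to the same $M_j$, so the claim holds for opposite corners of subsquares. Every grid point is joined to a fixed corner of $\Gamma_q$ by at most one edge and two such diagonal moves, which proves \eqref{eq:grid}.
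\end{proof}

The last lemma provides the examples for the lower bound. For $k=1$ it is a variant of the familiar example with two nearby conditions, compare \cite{blanchet,tamano}.

\begin{lemma}
\label{lem:examples}
Let $\omega\ge0$ be concave and nondecreasing, let $L>0$, and let $k\le n$ be a positive integer. There are a finitely supported $\pi(x,y)$ and a generator independent of $y$, with $\pi(x|y)$ and $\Gcal(y)$ carried by $B$, such that \eqref{eq:pointwise} holds on the support of $\pi(y)$ and
\[
\Delta_L\ge c\min\big\{\rho(k),\ \omega(\sqrt k\,\rho(k)/L)\big\}\,.
\]
\end{lemma}
\begin{proof}
Put $r=k^{-1/m}/4$. Comparing volumes, we find points $a_1,\dots,a_k\in\frac12B$ at mutual distance at least $2r$. Let $b_i$ be the translate of $a_i$ by a fixed vector of length $r$. These $2k$ points are $r$-separated, so testing against functions with values $\pm r/2$ on them shows that $\|\sum_it_i(\delta_{a_i}-\delta_{b_i})\|=r\sum_i|t_i|$ for all real $t_i$. Let $\Gcal(y)$ be uniform on the $2k$ points, let $s$ be uniform on $\{-1,1\}^k$, and set
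\begin{align}
\label{eq:cube}
y=hs\,,\qquad\sigma_y=\frac\theta{2k}\sum_{i=1}^ks_i(\delta_{a_i}-\delta_{b_i})\,,
\end{align}
with $h=r/(4L)$ and $\theta r=\min\{r,\omega(2h\sqrt k)\}$. As $\theta\le1$, $\Gcal(y)+\sigma_y$ is a probability measure. If $s$ and $s'$ differ in $j$ coordinates, then
\[
\|\sigma_y-\sigma_{y'}\|=\theta rj/k\le\sqrt{j/k}\;\omega(2h\sqrt k)\le\omega(2h\sqrt j)=\omega(|y-y'|)\,.
\]
For $D\in\Dcal_L$ and fixed $x$, flipping $s_i$ shows that $|\EE[s_iD(x,y)]|\le Lh$. Hence $J(D)\le\theta Lh=\theta r/4$, while $F\equiv\theta r/2$. Therefore
\[
\Delta_L\ge\theta r/4\ge c\min\big\{k^{-1/m},\ \omega(k^{1/2-1/m}/L)\big\}\,.
\]
This settles $m\ge3$. It settles $m=1$, where the claim for $k=1$ implies all others, and it settles $m=2$ for $k$ below any absolute constant.

Now let $m=2$ and let $k$ be large. Let $q$ be the largest even integer with $(q+1)^2\le k$, and let $N=\Gamma_q\cap[-\frac12,\frac12]^2\subset B$. The signed measures of mass zero on $N$ form a Euclidean space of dimension less than $k$ under the norm $|v|_*=\sup\{\pair fv:\Ecal_q(f)\le12\}$. We identify it with a subspace of $Y$. Writing $\rho=\rho(k)$, we get from \eqref{eq:grid} that
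\[
\|v\|\le|v|_*\,,\qquad|\delta_b-\delta_{b'}|_*\le C_1\sqrt k\,\rho\quad\text{for }b,b'\in N\,,
\]
with an absolute constant $C_1$. Draw $k$ independent uniform points in $[-\frac12,\frac12]^2$ and round them to nearest points $x_1,\dots,x_k\in N$. Let $\nu$ be the law of $x_1$ and put $v=\frac1k\sum_i\delta_{x_i}-\nu$. By independence, $\EE|v|_*^2\le C_1^2\rho^2$.

The theorem of Ajtai, Koml\'os and Tusn\'ady \cite{akt} shows that, for large $k$, the expected $\Wcal$-distance between the empirical measures of two independent uniform $k$-samples in a unit square is at least $c\sqrt{(\log k)/k}$. Rounding changes this distance by at most $2/q\le C/\sqrt k$. By the triangle inequality, $\EE\|v\|\ge c_1\rho$ for large $k$, with an absolute constant $c_1>0$. Set
\[
M=\frac{8C_1^2\rho}{c_1}\,,\quad\kappa=\frac{c_1\sqrt k}{4C_1L}\,,\quad\theta=\min\Big\{1,\frac{\omega(2\kappa M)}{2M}\Big\}\,,\quad\chi=\min\Big\{1,\frac M{|v|_*}\Big\}\,,
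\]
and define $y=\kappa v$, $\Gcal(y)=\nu$ and $\pi(x|y)=\nu+\theta\chi v$. The latter is a convex combination of two probability measures. Since $v\mapsto\chi v$ is the projection onto a Euclidean ball of radius $M$,
\[
\|\sigma_y-\sigma_{y'}\|\le\theta\min\{|v-v'|_*,2M\}\le\omega(|y-y'|)\,.
\]
Moreover, $\EE[(1-\chi)\|v\|]\le\EE(|v|_*-M)_+\le\EE|v|_*^2/M\le c_1\rho/8$. Let $\tilde y$ arise from $y$ by replacing $x_1$ with an independent copy. For $D\in\Dcal_L$, symmetry in the $x_i$ gives
\[
\EE\pair{D(\cdot,y)}v=\EE[D(x_1,y)-D(x_1,\tilde y)]\le L\kappa\,C_1\rho/\sqrt k=c_1\rho/4\,.
\]
Altogether,
\[
\EE[F(y)]-J(D)\ge\theta\big(\EE\|v\|-\EE\pair{D(\cdot,y)}v-2\,\EE[(1-\chi)\|v\|]\big)\ge\theta c_1\rho/2\,.
\]
As $2\kappa M=4C_1\sqrt k\rho/L$, this is the claim.
\end{proof}

We can now prove the main result. The part of the laws outside the ball of radius $R$ is measured by
\[
\tau_R(y)=\EE_{x\sim\pi(x|y)}(|x|-R)_++\EE_{z\sim\eta}(|G(z,y)|-R)_+\,.
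\]

\begin{theorem}
\label{thm:main}
Let $m\in\NN$, $n\in\NN\cup\{\infty\}$ and $L,R>0$. Let $\omega\ge0$ be concave and nondecreasing, and let $\Psi$ be given by \eqref{eq:Psi}.
\begin{itemize}
\item[(a)] Under Assumptions \ref{ass:moment} and \ref{ass:modulus},
\[
0\le\EE_{y\sim\pi(y)}\big[\Wcal(\Gcal(y),\pi(x|y))\big]-\sup_{D\in\Dcal_L}J(D)\le C\Psi+\EE_{y\sim\pi(y)}[\tau_R(y)]\,.
\]
In particular, Assumption \ref{ass:moment} alone implies $\Delta_L\to0$ as $L\to\infty$, and hence \eqref{eq:exchange}.
\item[(b)] If \eqref{eq:pointwise} holds on some set $K_Y\subseteq Y$, then a single $D\in\Dcal_L$ satisfies
\[
F(y)-\pair{D(\cdot,y)}{\sigma_y}\le C\Psi+\tau_R(y)\qquad\text{for every }y\in K_Y\,.
\]
\item[(c)] There are a finitely supported $\pi(x,y)$ and a generator independent of $y$ such that $\tau_R=0$ and \eqref{eq:pointwise} hold on the support of $\pi(y)$, and $\Delta_L\ge c\Psi$.
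\end{itemize}
\end{theorem}
\begin{proof}
Dividing $x$ and $y$ by $R$, and replacing $\omega(t)$ by $\omega(Rt)/R$, we may take $R=1$. Part (c) then follows from Lemma \ref{lem:examples}.

Let $P$ be the projection of $X$ onto $B$. The push-forward $P_\#$ is a contraction for $\|\cdot\|$, and $\|\sigma_y-P_\#\sigma_y\|\le\tau_1(y)$. Also, $D(Px,y)$ belongs to $\Dcal_L$ whenever $D$ does. For the bounds in (a) and (b) we may thus assume that $\pi(x|y)$ and $\Gcal(y)$ are carried by $B$. The core of the proof consists of the two estimates
\begin{align}
\Delta_L&\le C\rho(k)+C\omega(\sqrt k\,\rho(k)/L)&&\text{for all }k\in\NN\,,\label{eq:first}\\
\Delta_L&\le C\omega(\sqrt n\,\rho(n)/L)&&\text{if }n<\infty\,.\label{eq:second}
\end{align}

Suppose first that $\pi(y)$ has finite support $S$. For $s\in S$ pick $f_s\in\Lip$ with $f_s(0)=0$ and $\pair{f_s}{\sigma_s}=F(s)$, which is possible by the Arzel\`a-Ascoli theorem. Fix $k$, take $N$ and $T$ from Lemma \ref{lem:net}, and write $r=C\rho(k)$ and $A=C\sqrt k\rho(k)$ for the two bounds given there. Apply Lemma \ref{lem:average} with $u_s=2Tf_s/L$, $\alpha=2A/L$ and a variable $\zeta$ to be chosen below. The functions $g_w=\sum_sp_w(s)f_s$ lie in $\Lip$ and satisfy
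\begin{align}
\label{eq:onnet}
|g_w(b)-g_{w'}(b)|\le|T(g_w-g_{w'})|\le\tfrac L2|w-w'|\qquad\text{for }b\in N\,.
\end{align}
Given $(y,\zeta)$, draw $y'$ from $p_\zeta$. By Lemma \ref{lem:average}, $y'$ has the law $\pi(y)$ and $\EE|y-y'|\le3\alpha+3(\EE|y-\zeta|^2)^{1/2}$. Since $F(y)-\pair{f_{y'}}{\sigma_y}\le2\|\sigma_y-\sigma_{y'}\|$, Assumption \ref{ass:modulus} yields
\begin{align}
\label{eq:loss}
\EE\big[F(y)-\pair{g_\zeta}{\sigma_y}\big]\le2\,\omega\big(3\alpha+3(\EE|y-\zeta|^2)^{1/2}\big)\,.
\end{align}

For \eqref{eq:first} choose $\zeta=y$ and $D(x,w)=\min_{b\in N}\,(g_w(b)+|x-b|)$. Then $D\in\Dcal_L$ by \eqref{eq:onnet}, and $0\le D(\cdot,w)-g_w\le2r$ on $B$. So \eqref{eq:loss} gives $\Delta_L\le2r+2\omega(3\alpha)$, as required.

For \eqref{eq:second} choose $k=n$ and $\zeta=y+\delta\xi$, where $\delta=2r/L$ and $\xi$ is an independent standard Gaussian vector in $\RR^n$. Set $D(x,w)=\EE_\xi[g_{w+\delta\xi}(Px)]$, which is Lipschitz-1 in $x$. Given $x$, pick $b\in N$ with $|Px-b|\le r$ and write $g_w(Px)=g_w(b)+h(w)$, so that $|h|\le r$. By \eqref{eq:onnet}, the Gaussian average of the first term is Lipschitz-$L/2$ in $w$. The average of the second has the gradient $\delta^{-1}\EE[h(w+\delta\xi)\xi]$, whose scalar product with any unit vector is at most $r/\delta=L/2$. Hence $D\in\Dcal_L$. As $J(D)=\EE\pair{g_\zeta}{\sigma_y}$, \eqref{eq:loss} gives $\Delta_L\le2\omega(6(A+r\sqrt n)/L)$, which is \eqref{eq:second}.

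For general $\pi(y)$ we combine Lusin's theorem with the partition argument of \cite{martin}. Given $\eps\in(0,1)$, there is a compact set $K_\eps$ of measure at least $1-\eps$ on which $\sigma_y$ is continuous. Split it into finitely many Borel cells and pick a point in each, in such a way that the point $[y]$ in the cell of $y$ satisfies $|y-[y]|\le\eps$ and $\|\sigma_y-\sigma_{[y]}\|\le\eps$. Let $\pi_\eps$ be the law of $[y]$ given $y\in K_\eps$. A coupling of $\pi_\eps$ with itself lifts to one of $\pi(y)$ with itself: resample within the cells on $K_\eps$, and use the diagonal coupling on the complement. Thus $\pi_\eps$ satisfies Assumption \ref{ass:modulus} with
\[
\omega_\eps(t)=2\eps+\omega(t+2\eps)/(1-\eps)\,.
\]
For $D\in\Dcal_L$ the loss $\ell_D(y)=F(y)-\pair{D(\cdot,y)}{\sigma_y}$ lies in $[0,4]$, and $|\ell_D(y)-\ell_D([y])|\le(2+2L)\eps$ on $K_\eps$. So $\Delta_L$ exceeds its counterpart for $\pi_\eps$ by at most $(6+2L)\eps$. As $\omega$ is continuous on $(0,\infty)$, letting $\eps\to0$ proves \eqref{eq:first} and \eqref{eq:second} in general.

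We now deduce that $\Delta_L\le C\Psi$. Put $\omega_k=\omega(\sqrt k\rho(k)/L)$. If $\omega_k\le\rho(k)$ for all $k\le n$, then either $n<\infty$ and \eqref{eq:second} is the claim, or $n=\infty$ and \eqref{eq:first} gives $\Delta_L=0$. Otherwise let $k\le n$ be minimal with $\omega_k>\rho(k)$, so that $\Psi\ge\rho(k)$. If $k=1$, then $\Delta_L\le2\le2\Psi$. If $k>1$, then $\omega_{k-1}\le\rho(k-1)\le\sqrt2\rho(k)$, and we apply \eqref{eq:first} with $k-1$. This proves the bound in (a). For the last statement of (a), choose $\omega$ with $\omega(0+)=0$. Then $\Psi\to0$ as $L\to\infty$ for each fixed $R$, while $\EE[\tau_R(y)]\to0$ as $R\to\infty$.

For (b), note that $\{D\in\Dcal_L:D(0,0)=0\}$ is convex, and is compact and metrizable under pointwise convergence. On this set each $D\mapsto\ell_D(y)$ is affine and continuous. Let $S\subseteq K_Y$ be finite. Every probability measure on $S$ satisfies Assumption \ref{ass:modulus}, so (a) and the minimax theorem provide a $D$ with $\max_{y\in S}\ell_D(y)\le C\Psi$. By the finite intersection property, one $D$ works for all $y\in K_Y$.
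\end{proof}

To illustrate the theorem, let $\omega(t)=Kt$ and $\tau_R=0$. For $L\ge K$ and $k_*=\min\{n,\lfloor L^2/K^2\rfloor\}$, the worst-case value of $\Delta_L$ is, up to absolute constants,
\[
\frac{RK}L\quad(m=1)\,,\qquad\frac{RK}L\sqrt{1+\log k_*}\quad(m=2)\,,\qquad\frac{RK}L\,k_*^{1/2-1/m}\quad(m\ge3)\,.
\]
For scalar data the dimension of the condition therefore plays no role. For $m\ge3$ it stops mattering at $n\approx L^2/K^2$, where the error reaches the order $R(K/L)^{2/m}$.

The theorem also controls training with a discriminator that is Lipschitz-1 in both arguments. In the same situation, let $\EE|y|<\infty$ and let $W$ be the Wasserstein-1 distance between the joint laws of $(x,y)$ and $(G(z,y),y)$. Then $J(D)\le(1+L)W$ on $\Dcal_L$. For all $L>0$ we have $\Psi\le RK/L$ if $m=1$ and $\Psi\le R(K/L)^{2/m}$ if $m\ge3$. Optimizing over $L$ gives, for every $n\le\infty$,
\[
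\EE[F(y)]\le W+C\sqrt{RKW}\quad(m=1)\,,\qquad\EE[F(y)]\le W+CR^{\frac m{m+2}}(KW)^{\frac2{m+2}}\quad(m\ge3)\,.
\]
These are counterparts, free of $n$, of the square root bound in \cite{blanchet}.

Lemma \ref{lem:average} relies on the Euclidean structure of $Y$. Our final result gives the optimal rate when $Y$ is only a metric space, for instance a Banach space. Here the discriminator depends on $y$ through $\sigma_y$ alone, so it inherits the measurability and every modulus of continuity of $y\mapsto\sigma_y$. We add a quadratic term to the dual problem, as in Nesterov's smoothing \cite{nesterov}, and obtain stability in the supremum norm from the usual truncation proof of the maximum principle.

\begin{theorem}
\label{thm:selection}
Let $\lambda\ge1$ and $R>0$. To every difference $\sigma$ of two probability measures on $RB$ one can assign a function $\Phi(\sigma)\in\Lip$ such that
\[
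\sup_{x\in X}|\Phi(\sigma)(x)-\Phi(\sigma')(x)|\le\lambda\|\sigma-\sigma'\|\,,\qquad\|\sigma\|-\pair{\Phi(\sigma)}\sigma\le CR\lambda^{-1/m}\,.
\]
In particular, if $Y$ is any metric space, $y\mapsto\sigma_y$ is Lipschitz-$K$, $\tau_R=0$ and $L\ge K$, then $\Delta_L\le CR(K/L)^{1/m}$. Both error bounds are optimal up to an absolute constant.
\end{theorem}
\begin{proof}
By scaling, let $R=1$. Put $r=135\lambda^{-1/m}$. If $r>1$ we take $\Phi=0$. Otherwise let $N\ni0$ be a maximal $r$-separated subset of $B$, and join two of its points by an edge if their distance is less than $4r$. This graph is connected because $B$ is. Comparing volumes, it has at most $(3/r)^m$ vertices and degrees at most $9^m$. Put
\[
\Ecal(f,g)=\sum_{\text{edges }ab}(f(a)-f(b))(g(a)-g(b))\,,\qquad\gamma=\frac{5^m}{r\lambda}\,.
\]
Every Lipschitz-1 function $f$ on $N$ satisfies $\frac\gamma2\Ecal(f,f)\le4\gamma r^2(27/r)^m=4r$. For a signed measure $v$ of mass zero on $N$, let $f_v$ be the unique maximizer of $\pair fv-\frac\gamma2\Ecal(f,f)$ among the Lipschitz-1 functions on $N$ with $f(0)=0$. Then $\pair{f_v}v\ge\|v\|-4r$.

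We claim that for every edge $ab$ and every $t\ge0$,
\begin{align}
\label{eq:edge}
\max_N|f_{v'}-f_v|\le t/\gamma\qquad\text{if }v'=v+t(\delta_a-\delta_b)\,.
\end{align}
Let $h=f_{v'}-f_v$ and $g=\vartheta\circ h$, where $\vartheta:\RR\to\RR$ is nondecreasing and Lipschitz-1. Between any two points, the increments of $f_v+g$ and of $f_{v'}-g$ are convex combinations of those of $f_v$ and $f_{v'}$. Up to irrelevant constants, both functions are therefore admissible. The first-order conditions give $\pair gv\le\gamma\Ecal(f_v,g)$ and $\pair g{v'}\ge\gamma\Ecal(f_{v'},g)$, so that
\[
\gamma\Ecal(g,g)\le\gamma\Ecal(h,g)\le t\,(g(a)-g(b))\,.
\]
With $g=h$ this yields $0\le h(a)-h(b)\le t/\gamma$. With $g=(h-h(a))_+-(h(b)-h)_+$, which vanishes at $a$ and $b$, it yields $g=0$, that is, $h(b)\le h\le h(a)$. Since $h(0)=0$, \eqref{eq:edge} follows.

To pass from $B$ to $N$, let $\psi_b(x)=(2r-|x-b|)_+$ and $\phi_b=\psi_b/\sum_{a\in N}\psi_a$ on $B$, and put $\hat\sigma=\sum_{b\in N}\pair{\phi_b}\sigma\,\delta_b$. Each of the two probability measures is moved by at most $2r$, so $\|\sigma-\hat\sigma\|\le4r$. Let $u$ be a function on $N$ whose increments over edges are at most $1$ in absolute value, and let $\bar u=\sum_bu(b)\phi_b$. At each $x\in B$ we have $\sum_a\psi_a(x)\ge r$. At most $5^m$ points $b$ have $\psi_b(x)>0$, and they are pairwise adjacent. Hence, almost everywhere on $B$,
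\[
|\nabla\bar u|=\frac{\big|\sum_b(u(b)-\bar u)\nabla\psi_b\big|}{\sum_a\psi_a}\le\frac{5^m}r=\gamma\lambda\,.
\]
As $B$ is convex, $\bar u$ is Lipschitz-$\gamma\lambda$, and so $\pair u{\hat\sigma'-\hat\sigma}=\pair{\bar u}{\sigma'-\sigma}\le\gamma\lambda\|\sigma'-\sigma\|$. By the Kantorovich-Rubinstein duality for the graph metric, $\hat\sigma'-\hat\sigma$ is a finite sum of terms $t_i(\delta_{a_i}-\delta_{b_i})$ over edges, with $t_i\ge0$ and $\sum_it_i\le\gamma\lambda\|\sigma'-\sigma\|$. Applying \eqref{eq:edge} to one term at a time, we see that
\[
\Phi(\sigma)(x)=\min_{b\in N}\,\big(f_{\hat\sigma}(b)+|x-b|\big)
\]
has the stated Lipschitz property. It agrees with $f_{\hat\sigma}$ on $N$, so
\[
\pair{\Phi(\sigma)}\sigma\ge\pair{f_{\hat\sigma}}{\hat\sigma}-4r\ge\|\hat\sigma\|-8r\ge\|\sigma\|-12r\,.
\]
The bound on $\Delta_L$ follows with $\lambda=L/K$ and $D(x,y)=\Phi(\sigma_y)(x)$.

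For optimality, take the measures \eqref{eq:cube} with $\theta=1$, $k=\lceil2L/K\rceil$ and, as there, $r=k^{-1/m}/4$. Equip the cube $\{-1,1\}^k$ with the metric $\|\sigma_y-\sigma_{y'}\|/K$. Flipping one sign moves the condition by $r/(Kk)\le r/(2L)$, so the computation after \eqref{eq:cube} gives $\Delta_L\ge r/4\ge(K/L)^{1/m}/48$. Consequently no Lipschitz-$\lambda$ map $\Phi$ can have a worst-case error below $\lambda^{-1/m}/48$.
\end{proof}

\end{document}
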